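# Scaling Submodular Functions with Little or No Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Capacity scaling for submodular flows replaces an integer submodular function $f$ on $n$ elements by $\Delta\lfloor f/\Delta\rfloor+\theta\Delta b$, where $\Delta\ge2$ is a power of two, $b(X)=|X|\cdot|V-X|$, and $\theta=1$. We study smaller values of $\theta$. The scaled integral flow problem is NP-hard for every fixed $\Delta$ and every fixed rational $\theta\in[0,1)$. Yet the scaled function, plus any submodular function, can be minimized in polynomial time if $\Delta$ is fixed, even for $\theta=0$, or if $\Delta$ is arbitrary and $\theta=\Omega(1/\log^2n)$. Both facts follow from one bound in $n$, $\Delta$ and $\theta$. In the oracle model this bound is optimal up to a constant factor in the exponent and a polynomial factor in $n$. For fixed $\theta>0$ and no network constraints, linear optimization over the lattice points of the scaled polyhedron is also polynomial.

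## 1 Introduction

The submodular flows of Edmonds–Giles [2] are network flows whose boundary lies in the base polyhedron of a submodular function $f:2^V\to\mathbf Z$. Iwata [8] showed by capacity scaling that an integral submodular flow of minimum separable convex cost can be found in weakly polynomial time. Since $\lfloor f/\Delta\rfloor$ need not be submodular, he worked with

$$f_{\Delta,\theta}(X)=\Delta\Big\lfloor\frac{f(X)}\Delta\Big\rfloor+\theta\Delta\,b(X),\qquad b(X)=|X|\cdot|V-X|,\tag1$$

for $\theta=1$. The later algorithms of Fleischer–Iwata–McCormick [3] and Iwata–Moriguchi–Murota [9] keep the term $b$ and avoid rounding. Perturbing and rounding remains in use elsewhere (cf. Harks [7] and Jiang et al. [11]), with a perturbation large enough to restore submodularity.

A loss of submodularity need not be a loss of tractability. This paper asks how large $\theta$ must be for the scaled objects to be *tractable*. The answer depends on the object.

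For the integral flow problem that a scaling phase solves, the coefficient of [8] cannot be lowered: the problem is NP-hard for every rational $\theta<1$. If $f$ is perturbed without being rounded first, the threshold is exactly $1/2$ (Section 3).

The function $f_{\Delta,\theta}$ itself needs far less. For $n=|V|$ and $0\le\theta\le1$, put

$$M=\min\{n,\theta^{-1/2}\},\qquad k=\min\{\Delta,M\},\qquad L=(2M/k)^k,\tag2$$

where $M=n$ if $\theta=0$. Our main result is that, for $\Delta$ a power of two, the sum of $f_{\Delta,\theta}$ and any submodular function can be minimized in time $n^{O(1)}L^{O(1)}$ (Section 4). Conversely, merely testing membership in the polyhedron of $f_{\Delta,\theta}$ takes $L^{\Omega(1)}$ evaluations of $f$ (Section 5). Thus the unperturbed function is tractable exactly when $\Delta$ is bounded, and a perturbation serves all scales exactly when $\theta=\Omega(1/\log^2n)$.

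Finally, remove the network and optimize a linear function over the points of the scaled polyhedron whose entries are multiples of $\Delta$. For $\theta=0$ and $\Delta=2$ this contains matroid parity, which needs exponentially many oracle calls (Jensen–Korte [10], Lovász [12]). Every fixed $\theta>0$ makes it polynomial (Section 6).

The closest earlier results concern *modular* $f$. In that case $\lfloor f/\Delta\rfloor$ plus a submodular function can be minimized separately on each residue class of $f$. For $\Delta=2$ this is the odd cut problem of Padberg–Rao [15] and its submodular extensions by Grötschel–Lovász–Schrijver [6] and Goemans–Ramakrishnan [5]. Nägele–Sudakov–Zenklusen [13] handle every fixed prime power. This reduction fails for submodular $f$. The function $2b$ stays submodular when one hidden value is lowered by one, so even finding a set with $f(X)$ odd takes exponentially many evaluations.

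We instead minimize the unrounded function and use the linear orders in its dual solution. In one of these orders, an optimal set is close to an initial segment, and its $f$-value is close to that of an integral modular function. We then use three known tools: a theorem on set systems from [13], the fixing of a few elements to describe sets of small value (cf. Oum–Sokołowski [14]), and the counting of small cuts in a transitive tournament by integer partitions (Fomin–Pilipczuk [4]). The oracle lower bound uses a hidden random set, as in Svitkina–Fleischer [18].

## 2 Scaled Functions and Scaled Flows

All set functions vanish at $\emptyset$. For a set function $h$, submodular or not, we write

$$\mathrm B(h)=\{x\in\mathbf R^V\mid x(V)=h(V),\ \forall X\subseteq V:x(X)\le h(X)\}.$$

Throughout, $f$ is an integer submodular function with $f(V)=0$, the scale $\Delta\ge2$ is a power of two, and $\theta\ge0$ is rational. Running times count function evaluations and arithmetic operations.

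Let $G=(V,A)$ be a directed graph with integer capacities $\underline c,\overline c$ and convex costs $\gamma_a$. Let $\partial\varphi(v)$ be the outflow minus the inflow of $\varphi$ at $v$. The *scaled flow problem* is

$$\begin{array}{ll}\text{Minimize}&\displaystyle\sum_{a\in A}\gamma_a(\varphi(a))\\ \text{subject to}&\underline c\le\varphi\le\overline c,\quad\partial\varphi\in\mathrm B(f_{\Delta,\theta}),\quad\varphi\in\Delta\mathbf Z^A.\end{array}\tag3$$

For $\theta=1$ this is the problem solved in the $\Delta$-scaling phase of [8]. Its *unrounded variant* has $f+\theta\Delta b$ in place of $f_{\Delta,\theta}$. Since $x=\partial\varphi/\Delta$ is integral, the boundary constraint reads $x\in\mathrm B(\Phi)$, where, respectively,

$$\Phi=\lfloor f/\Delta\rfloor+\lfloor\theta b\rfloor\qquad\text{or}\qquad\Phi=\lfloor f/\Delta+\theta b\rfloor.\tag4$$

We call $h(X)+h(Y)-h(X\cup Y)-h(X\cap Y)$ the *surplus* of $h$ on $X,Y$. The surplus of $b$ is $2|X-Y|\cdot|Y-X|$.

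Given a linear order $\prec$ on $V$, number the elements $1,\dots,n$ accordingly and put $[j]=\{1,\dots,j\}$. The greedy vector $h^\prec(v)=h([v])-h([v-1])$ depends linearly on $h$, and it lies in $\mathrm B(h)$ when $h$ is submodular. Let $\mathrm{inv}(X)$ be the number of pairs $u\prec v$ with $u\notin X$ and $v\in X$.

LEMMA 1. *If $|X|=s$, then*

$$b(X)-b^\prec(X)=2\,\mathrm{inv}(X)=\sum_{v\in X\triangle[s]}|2v-2s-1|.\tag5$$

*At most $\exp(\pi\sqrt{2j/3})$ sets have $|X|=s$ and $\mathrm{inv}(X)=j$.*

*Proof.* For $X=\{v_1<\dots<v_s\}$ we have $\mathrm{inv}(X)=\sum_i(v_i-i)$. The first equality follows from $b^\prec(v)=n+1-2v$, and the second from $|X-[s]|=|[s]-X|$. The nondecreasing sequence $v_i-i$ is a partition of $j$ that determines $X$. The stated quantity is the classical bound on the number of partitions of $j$ [1, Chap. 14]. ∎

## 3 Hardness of Scaled Flows

THEOREM 2. *Problem (3) is solvable in polynomial time if $\theta\ge1$. For every fixed $\Delta$ and every fixed $\theta<1$ it is NP-hard, even if $G$ is a tree, the costs are linear, and $f$ is a modular function plus a directed cut function. The same statements hold for the unrounded variant with $1/2$ in place of $1$.*

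*Proof.* Rounding down lowers a surplus by less than $2$ and makes it an integer. Consider an incomparable pair of sets. The surplus of $\lfloor f/\Delta\rfloor$ is at least $-1$, and that of $\lfloor\theta b\rfloor$ is at least $1$ if $\theta\ge1$. The surplus of $\lfloor f/\Delta+\theta b\rfloor$ is at least $0$ if $\theta\ge1/2$. So from the threshold upward $\Phi$ is submodular, and the algorithm of [8] applies, with exchange capacities computed by [17].

Now let $\theta$ be below the threshold. Satisfiability is NP-complete for CNF formulas in which each literal occurs at most twice [19]. Take such a formula with $r$ variables, and hence at most $4r$ clauses. Fix an integer $q\ge8$ with $\theta q\in\mathbf Z$, and put

$$n=(r+1)q+2,\qquad V=[n],\qquad T=\{q+1,2q+1,\dots,rq+1\}.$$

We index the variables $z_t$ by $t\in T$.

*The function.* Let $\beta_j=\lfloor\theta j(n-j)\rfloor$. For $t\in T$, the values of $j(n-j)$ at $j=t-1,t,t+1$ are $0,1,0$ modulo $q$. Therefore

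$$\theta t(n-t)=\beta_t+\theta,\qquad\beta_{t-1}+\beta_{t+1}=2\beta_t.$$

Define $p\in\mathbf Z^V$ by $p([j])=-\Delta\beta_j$ for $j\notin T$ and $p([t])=-\Delta\beta_t+\Delta/2$ for $t\in T$. The set $Y_t=[t-1]\cup\{t+1\}$ then has $p(Y_t)=-\Delta\beta_t-\Delta/2$.

Let $\iota(X)$ count the same pairs as $\mathrm{inv}(X)$, except the pairs $(t,t+1)$ with $t\in T$. This directed cut function vanishes exactly on the sets $[j]$ and $Y_t$. Put $f=p+K\iota$ with a large integer $K$. In both cases of (4) we obtain

$$\Phi([j])=0\quad(0\le j\le n),\qquad\Phi(Y_t)=-1\quad(t\in T).$$

In the second case this uses $\lfloor\theta+1/2\rfloor=0$ and $\lfloor\theta-1/2\rfloor=-1$.

All capacities will be polynomially bounded, so a polynomially bounded $K$ makes the constraints of all other sets redundant. With $s_j=-x([j])$, the condition $x\in\mathrm B(\Phi)$ becomes

$$s_j\ge0\quad(0<j<n),\qquad s_{t-1}+s_{t+1}\ge1+s_t\quad(t\in T).$$

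*The cost.* The cost is $\sum_js_j$, which is linear in $\varphi$. It is at least $r$. It equals $r$ if and only if $(s_{t-1},s_{t+1})=(z_t,1-z_t)$ for some $z\in\{0,1\}^T$ and all other $s_j$ vanish. In that case $x(v)=s_{v-1}-s_v$ gives

$$x(t)=x(t+1)+1=z_t,\qquad x(t+2)=x(t-1)+1=1-z_t,\tag6$$

and $x$ vanishes elsewhere.

*The tree.* Assign the occurrences of $z_t$ to distinct vertices in $\{t,t+1\}$, and those of its negation to distinct vertices in $\{t-1,t+2\}$. Give each clause $C$ its own vertex $v_C$ among the vertices $t+3,\dots,t+6$ with $t\in T$. Each vertex assigned to an occurrence in $C$ has one arc, directed to $v_C$. Every other vertex except $n$ has one arc, directed to $n$.

The flow on the arc leaving $v$ is $\Delta$ times the sum of $x$ over the subtree of $v$. Let $\kappa_C$ be the number of occurrences in $C$ assigned to vertices of the form $t\pm1$. Give the arc leaving $v_C$ the lower capacity $\Delta(1-\kappa_C)$, and let all other capacities be $\pm\Delta n$. By (6), this lower capacity says that $C$ has a true literal. Hence a feasible flow of cost at most $r$ exists if and only if the formula is satisfiable. ∎

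## 4 A Minimization Algorithm

Let $0\le\theta\le1$, and let $g$ be a rational submodular function. After division by $\Delta$, our task is to minimize

$$F=\lfloor f/\Delta\rfloor+\theta b+g.$$

The unrounded function $h=f/\Delta+\theta b+g$ is submodular, and $h-1<F\le h$. For the analysis, fix a minimizer $X^*$ of $F$ of least cardinality. For an order $\prec$, put $d=f-f^\prec$. This function is submodular, nonnegative and integer-valued.

LEMMA 3. *In polynomial time one can find at most $n$ linear orders, one of which satisfies*

$$d(X^*)\le\Delta-1,\qquad2\,\mathrm{inv}(X^*)\le M^2.\tag7$$

*Proof.* Schrijver's algorithm [17], applied to $h$, yields at most $n$ orders $\prec_i$ and a convex combination $y=\sum_i\lambda_ih^{\prec_i}$ with $\sum_v\min\{0,y(v)\}=\min h$. Hence

$$y(X^*)\ge\min h\ge F(X^*)>h(X^*)-1,$$

so one of the orders has $h(X^*)-h^\prec(X^*)<1$. By (5),

$$h-h^\prec=d/\Delta+2\theta\,\mathrm{inv}+(g-g^\prec),$$

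and all three terms are nonnegative. Thus $d(X^*)<\Delta$ and $2\theta\,\mathrm{inv}(X^*)<1$. Together with $\mathrm{inv}(X^*)\le n^2/4$, this gives (7). ∎

A *lattice* is a nonempty family of sets closed under union and intersection. Given an order, the *best* member of a lattice is the one that minimizes $(d(Y),h(Y),|Y|)$ lexicographically. It is unique, because the minimizers of a submodular function on a lattice form a lattice. On an interval of sets it can be found in polynomial time: compute the lattice of minimizers of $d$, and then the smallest minimizer of $h$ on it [6, 17].

We use the following result [13, Theorem 1.5].

> Let $\Delta$ be a prime power, and let $\mathcal H$ be an intersection-closed family of subsets of a finite set $E$ with $|H|\not\equiv|E|\pmod\Delta$ for all $H\in\mathcal H$. Then some subset of $E$ with at most $\Delta-1$ elements lies in no member of $\mathcal H$.

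The same holds with arbitrary integer weights in place of cardinalities. To see this, replace each element by a positive number of copies congruent to its weight.

LEMMA 4. *For an order satisfying (7), there is a set $Z$ with $|Z|\le4(\Delta-1)$ such that $X^*$ is the best of all sets $Y$ with $Y\cap Z=X^*\cap Z$.*

*Proof.* We apply one observation twice. Let $u$ be submodular on a lattice containing $X^*$, and let $S\subseteq X^*\subseteq V-S'$. Suppose that $X^*$ minimizes $u$ among the members between $S$ and $X^*$, and also among those between $X^*$ and $V-S'$. Then it minimizes $u$ among all members $Y$ between $S$ and $V-S'$, since

$$u(Y)\ge u(Y\cap X^*)+u(Y\cup X^*)-u(X^*)\ge u(X^*).$$

In both applications we construct $S$. The same construction for the complements of all sets gives $S'$.

First take $u=d$. The function $\mu(S)=\min\{d(Y)\mid S\subseteq Y\subseteq X^*\}$ on the subsets of $X^*$ is monotone and submodular, with nonnegative integer values. As long as $\mu(S)<\mu(X^*)=d(X^*)$, adding some single element to $S$ raises $\mu$. So $\mu(S)=d(X^*)$ for some $S$ with $|S|\le\Delta-1$. By the observation, there is a set $Z_0$ with $|Z_0|\le2(\Delta-1)$ such that $X^*$ minimizes $d$ among the sets that agree with it on $Z_0$. Let $\mathcal L$ be the lattice of these minimizers.

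Next take $u(Y)=h(Y)+\varepsilon|Y|$ on $\mathcal L$, with $\varepsilon>0$ so small that $u$ compares sets as the pair $(h(Y),|Y|)$ does. Suppose that $Y\in\mathcal L$ has $f^\prec(Y)\equiv f^\prec(X^*)\pmod\Delta$. Since $d$ is constant on $\mathcal L$, we have $f(Y)\equiv f(X^*)$, and hence $h(Y)-h(X^*)=F(Y)-F(X^*)$. The choice of $X^*$ then gives $u(Y)\ge u(X^*)$. In other words,

$$Y\in\mathcal L,\ u(Y)<u(X^*)\quad\Longrightarrow\quad f^\prec(Y)\not\equiv f^\prec(X^*)\pmod\Delta.\tag8$$

Let $\mathcal H$ consist of those $H\in\mathcal L$ with $H\subseteq X^*$ and $u(H)<u(X^*)$ that minimize $u$ among the members of $\mathcal L$ between $H$ and $X^*$. For $H\in\mathcal H$ and $Y\in\mathcal L$ with $Y\subseteq X^*$,

$$u(Y\cap H)\le u(Y)+u(H)-u(Y\cup H)\le u(Y).$$

Using this twice for $H_1,H_2\in\mathcal H$, we get $u(H_1\cap H_2)\le u(Y)$ for every member $Y$ between $H_1\cap H_2$ and $X^*$, including $Y=H_1$. So $\mathcal H$ is closed under intersection.

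By (8) and the quoted theorem, with $E=X^*$ and weights $f^\prec$, some $S\subseteq X^*$ with $|S|\le\Delta-1$ lies in no member of $\mathcal H$. Every $Y\in\mathcal L$ with $Y\subseteq X^*$ and $u(Y)<u(X^*)$ lies in a member of $\mathcal H$, namely a minimizer of $u$ between $Y$ and $X^*$. Hence no such $Y$ contains $S$. The observation now shows that $Z=Z_0\cup S\cup S'$ is as required. ∎

Trying every $Z$ would give the bound $n^{O(\Delta)}$. To profit from $\theta$ as well, we fix whole segments of the order instead of single elements. The algorithm is as follows.

```
algorithm scaled minimization
begin
    compute the orders of Lemma 3 and start an empty list;
    for each of these orders and each s = 0, ..., n do
        if Δ > M then
            list every X with |X| = s and 2 inv(X) ≤ M²
        else
            for each J ⊆ [n−1] with |J| ≤ 8Δ and Σ_{t∈J} |t−s| ≤ M² do
            begin
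                cut V into segments between t and t+1 for all t ∈ J;
                for each labeling of the segments by "in", "out", "free" do
                    list the best set that contains the "in" segments
                        and avoids the "out" segments
            end;
    return a listed set with the least value of F
end.
```

THEOREM 5. *For $0\le\theta\le1$ and $\Delta$ a power of two, the algorithm minimizes $\lfloor f/\Delta\rfloor+\theta b+g$ in time $n^{O(1)}L^{18}$, where $L$ is given by (2).*

*Proof.* Consider an order satisfying (7), and let $s=|X^*|$. If $\Delta>M$, then $X^*$ is listed. By Lemma 1, enumerating partitions produces the whole list in time $n^{O(1)}\exp(\pi M/\sqrt3)$. This is within the bound, since here $L=2^M$.

Let $\Delta\le M$. Call $t\in[n-1]$ a *breakpoint* if exactly one of $t,t+1$ lies in $X^*$. If $t\ne s$ is a breakpoint, then one of $t,t+1$ lies in $X^*\triangle[s]$. By (5) and (7), the sum of $|t-s|$ over all breakpoints is therefore at most

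$$\sum_{v\in X^*\triangle[s]}\big(|v-1-s|+|v-s|\big)=2\,\mathrm{inv}(X^*)\le M^2.$$

The breakpoints cut $V$ into runs, each contained in $X^*$ or disjoint from it. Take the runs that meet the set $Z$ of Lemma 4, and let $J$ be the set of breakpoints at their ends. Then $|J|\le2|Z|\le8\Delta$, so the algorithm tries $J$. Label these runs according to $X^*$ and leave the other segments free. The set $X^*$ respects this labeling, and every set that respects it agrees with $X^*$ on $Z$. By Lemma 4, $X^*$ is listed.

It remains to count the sets $J$. Put $\xi=(\Delta/M)^2\le1$ and $\tau=\Delta/M^2$, and give $J$ the weight $\prod_{t\in J}\xi e^{-\tau|t-s|}$. Each admissible $J$ has weight at least $\xi^{8\Delta}e^{-\Delta}$. The total weight of all sets is at most

$$\prod_{t\in\mathbf Z}\big(1+\xi e^{-\tau|t|}\big)\le\exp\big(\xi(1+2/\tau)\big)\le e^{2\Delta+1}.$$

So at most $(M/\Delta)^{16\Delta}e^{3\Delta+1}$ sets are admissible. They are closed under taking subsets, and hence can be enumerated in polynomial time per set. Each has at most $3^{8\Delta+1}$ labelings. Since $e^33^8<2^{18}$, there are $O(L^{18})$ labelings for each order and each $s$. ∎

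Taking $g=-x/\Delta$ gives a separation algorithm for $\mathrm B(f_{\Delta,\theta})$. By the ellipsoid method [6], the continuous relaxation of (3) with linear costs is thus solvable in time polynomial in $L$ and the input size.

The case $\theta=0$ has a polyhedral meaning. Let $P$ be the original submodular flow polyhedron. Its defining system is totally dual integral [2], so rounding the right-hand sides of the system for $P/\Delta$ gives the first Chvátal–Gomory closure of $P/\Delta$ [16, Chap. 23]. For every fixed power of two $\Delta$, linear optimization over this closure therefore takes polynomial time. Over its integer points it is NP-hard by Theorem 2.

## 5 A Lower Bound

The dependence on $L$ is necessary already for modular $g$.

THEOREM 6. *Suppose that $M\ge8$. Any randomized algorithm that decides whether $x\in\mathrm B(f_{\Delta,\theta})$ with error probability at most $1/3$ makes at least $L^{1/80}/3$ evaluations of $f$ in the worst case.*

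*Proof.* Put $m=\lfloor M/2\rfloor$ and $r=\min\{\Delta,\lfloor m/4\rfloor\}$. Let $V=[n]$ in its natural order, and let $W=\{2,\dots,m+1\}$, so that $n\notin W$. For a proper subset $R$ of $W$, define

$$\rho_R(X)=\min\big\{r,\ \min\{|X\cap R|,r-1\}+|X\cap(W-R)|\big\},$$

$$f_R(X)=\rho_R(X)+(2\Delta-r)\min\{1,|X\cap[m+1]|\}-\Delta|X\cap\{1,n\}|.$$

As $\rho_R$ is a matroid rank function, $f_R$ is submodular, and $f_R(V)=0$. With $\alpha=1/(m-r)$ and $\chi$ denoting characteristic vectors, put

$$x=\Delta\,(\theta b^\prec+\alpha\chi_W-\alpha r\chi_1-\chi_n).$$

Then $x(V)=0$. Let $F_R=\lfloor f_R/\Delta\rfloor+\theta b-x/\Delta$, so that membership means $F_R\ge0$.

If $X$ misses $[m+1]$, then $F_R(X)=2\theta\,\mathrm{inv}(X)\ge0$. Otherwise, since $r\le\Delta$,

$$F_R(X)=\delta+\eta-\alpha|X\cap W|+2\theta\,\mathrm{inv}(X).$$

Here $\delta=1$ if $\rho_R(X)=r$ and $\delta=0$ if not, while $\eta=\alpha r$ if $1\in X$ and $\eta=1\ge\alpha r$ if not.

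For $R=\emptyset$ we have $\delta=1$ whenever $|X\cap W|\ge r$. Hence $F_\emptyset(X)\ge\delta-\alpha(|X\cap W|-r)\ge0$, and the answer is yes. For $|R|=2r$ the answer is no, because $4\theta m^2\le1$ gives

$$F_R(R\cup\{1\})\le-\alpha r+4\theta rm\le-\alpha r+r/m<0.$$

Now $f_R(X)\ne f_\emptyset(X)$ only if $X\cap W\subseteq R$ and $|X\cap W|\ge r$. For fixed $X$ and a uniformly random $R$ of size $2r$, this has probability at most $(2r/m)^r$. Run the algorithm on $f_\emptyset$ and $f_R$ with the same random bits. If it makes at most $Q$ evaluations, the two runs differ with probability at most $Q(2r/m)^r$. They must differ with probability at least $1/3$, so $Q\ge\frac13(m/2r)^r$.

Finally, $M\ge8$ implies $m\ge M/3$ and $k/16\le r\le k$. Thus

$$m/2r\ge\max\{2,M/6k\}\ge(2M/k)^{1/5},$$

and $(m/2r)^r\ge L^{1/80}$. ∎

By Theorems 5 and 6, minimization and membership take polynomial time if and only if $k\log(2M/k)=O(\log n)$. For $\theta=0$ this means $\Delta=O(1)$. It holds for all $\Delta$ at once if and only if $M=O(\log n)$, that is, $\theta=\Omega(1/\log^2n)$.

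## 6 Lattice Points without a Network

For fixed $\theta>0$, the hardness in Theorem 2 disappears when the capacity constraints are dropped. The next theorem covers both functions in (4), with $h=f/\Delta+\theta b$.

THEOREM 7. *Let $0<\theta\le1$, and let $h-\theta b$ be submodular. Let $\Phi$ be integer-valued with $h-2<\Phi\le h$ and $\Phi(V)=h(V)$. Given oracles for $h$ and $\Phi$, one can maximize a linear function $w$ over $\mathrm B(\Phi)\cap\mathbf Z^V$, or find that this set is empty, in time $O(n\log n)+n\,2^{O(\theta^{-9})}$.*

*Proof.* Order $V$ so that $w(1)\ge\dots\ge w(n)$. Suppose the feasible set is nonempty, let $x$ be the lexicographically largest optimal point, and put $\sigma=h-x\ge0$. We first show that

$$0\le\sigma([j])\le C\quad(0\le j\le n),\qquad\text{where }C=3\theta^{-3}.\tag9$$

We claim that if $\sigma\le\varepsilon$ on a nonempty family of sets, then $\sigma\le(\varepsilon+\theta)^2/4\theta$ on its intersection and on its union. Let $X_1,\dots,X_r$ be a minimal nonempty subfamily with the same intersection, and put $I_j=X_1\cap\dots\cap X_j$. If $r\ge2$, each $X_i$ misses an element common to all the others. So $|X_{j+1}-I_j|\ge j$ and $|I_j-X_{j+1}|\ge1$. The surplus of $\sigma$ on this pair is thus at least $2\theta j$, which gives

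$$\sigma(I_{j+1})\le\sigma(I_j)+\varepsilon-2\theta j.$$

Hence $\sigma(I_r)\le r\varepsilon-\theta r(r-1)\le(\varepsilon+\theta)^2/4\theta$. Unions are symmetric, and the claim follows.

For $u<v$, the point $x+\chi_u-\chi_v$ is infeasible by the choice of $x$. So some $X_{uv}$ containing $u$ but not $v$ has $x(X_{uv})=\Phi(X_{uv})$, and therefore $\sigma(X_{uv})<2$. For $0<j<n$,

$$[j]=\bigcup_{u\le j}\ \bigcap_{v>j}X_{uv}.$$

The claim bounds $\sigma$ by $9/(4\theta)$ on each intersection, and then by $169/(64\theta^3)<C$ on the union. Since $\sigma(\emptyset)=\sigma(V)=0$, this proves (9).

Now let $x$ be any integral vector for which $\sigma=h-x$ satisfies (9). Split a set $X$ into maximal intervals $[j]-[i]$, and let $\nu$ of them have $i>0$. Then $\mathrm{inv}(X)\ge\nu^2/2$. Each interval contributes $\sigma([j])-\sigma([i])$ to $\sigma^\prec(X)$, so $\sigma^\prec(X)\ge-\nu C$. As $\sigma-\theta b$ is submodular, (5) yields

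$$\sigma(X)\ge2\theta\,\mathrm{inv}(X)+\sigma^\prec(X)\ge2\theta\,\mathrm{inv}(X)-C\sqrt{2\,\mathrm{inv}(X)}.$$

If $\mathrm{inv}(X)\ge N:=\lceil2C^2/\theta^2\rceil$, the right-hand side is at least $2$, and $x(X)\le\Phi(X)$ holds automatically.

Take the integers $x([j])$ as variables, with $x([0])=0$ and $x([n])=\Phi(V)$. By (9), each has at most $C+1$ possible values, and the objective is linear in them. By (5), a set $X$ of size $s$ with $\mathrm{inv}(X)<N$ agrees with $[s]$ outside $\{s-N+1,\dots,s+N\}$. There are at most $4^N$ such sets for each $s$, and their constraints involve only the variables with $|j-s|\le N$.

Dynamic programming along the order, with $2N+1$ consecutive variables as the state, therefore solves the problem in time $n(C+1)^{O(N)}$. Since $N=O(\theta^{-8})$, the bound follows. ∎

If an integer function $f$ has positive surplus on all incomparable pairs, then $f-b/2$ is submodular, as it suffices to check pairs with $|X-Y|=|Y-X|=1$. Theorem 7 then applies to $h=f/2$ and $\Phi=\lfloor h\rfloor$ with $\theta=1/4$. So a maximum weight base with even entries, the object of weighted polymatroid parity, can be found in time $O(n\log n)$ for strictly submodular integer functions.

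## 7 Conclusion

The perturbation in (1) is needed in full for the scaled flow problem, unless P = NP. Any positive constant fraction of it suffices for linear optimization over the lattice points of the scaled polyhedron. For minimization and membership, a fraction of order $1/\log^2n$ is necessary and sufficient over all scales, and none is needed at a fixed scale. We have not tried to close the gap between the exponents in Theorems 5 and 6, and the right dependence on $\theta$ in Theorem 7 remains open.
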